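\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,soul}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\widehat{w}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Reweighted Perturbation for Differentially Private Nonconvex Optimization: The Optimal Statistical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private (DP) convex optimization, the error on the population exceeds the best private error on the sample only by the unavoidable statistical term $1/\sqrt n$. Nothing comparable has been available for nonconvex losses. With $n$ samples in dimension $d$, efficient private algorithms reach empirical gradient norm $\tO((\sqrt d/\eps n)^{2/3})$, while their best known population guarantee is $\tO(n^{-1/3}+(\sqrt d/\eps n)^{1/2})$. Our first contribution is a polynomial-time algorithm for smooth Lipschitz losses with population gradient norm
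\[
\tO\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt d}{\eps n}\Big)^{2/3}\Big).
\]
This rate is \textit{minimax optimal} up to logarithms whenever $d\le\eps^2\sqrt n$. It improves on the known bounds \textit{even without privacy}, and it has an $(\eps,0)$-DP version. Our second contribution is to obtain the same statistical term for nonsmooth nonconvex losses, including those of adversarial training. Our third is a black box version: any method that makes $k$ adaptive gradient calls can be privately supplied with population gradients of accuracy $\tO(1/\sqrt n+\sqrt{kd}/\eps n)$. All three come from one mechanism, which learns weights on the samples that cancel the bias caused by reusing them.
\end{abstract}

\section{Introduction}
A model is fitted to a sample but judged on new data. When the sample is sensitive, the training algorithm must both generalize and protect its inputs. \textit{Differential privacy} \cite{DMNS06} formalizes the second requirement. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
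\[
\mathbb P(\mathcal A(X)\in\mathcal K)\le e^\eps\,\mathbb P(\mathcal A(X')\in\mathcal K)+\delta
\]
for all events $\mathcal K$ and all data sets $X,X'\in\XX^n$ that differ in one record.

For convex losses, the two requirements fit together well. Lowy and Razaviyayn \cite{LR21} bound the empirical error of output perturbation and then pass to the population by uniform stability. For strongly convex losses this costs only the non-private statistical error. Stability also gives the optimal rates of \cite{BFTT19}. These arguments need convexity.

We study the problem without convexity. Given $X=(x_1,\dots,x_n)$ drawn i.i.d.\ from $\DD$, the goal is to privately find $\hw$ with small $\|\nabla F(\hw)\|$, where
\[
F(w):=\E_{x\sim\DD}f(w,x).
\]
For the empirical version of this problem, efficient algorithms attain the rate $\tO((\sqrt d/\eps n)^{2/3})$ \cite{ABG23,TC22}. For the population, Arora et al.\ \cite{ABG23} prove the upper bound $\tO(n^{-1/3}+(\sqrt d/\eps n)^{1/2})$ and the lower bound $\widetilde\Omega(n^{-1/2}+\sqrt d/\eps n)$.

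Each standard route to generalization loses a polynomial factor here. Drawing fresh samples at each step gives $n^{-1/3}$, which is optimal for such methods in high dimension \cite{ACD23}. Uniform convergence of gradients gives $\sqrt{d/n}$ \cite{FSS18}. Privacy itself implies generalization \cite{DFH15a,BNS16}, but only up to an error proportional to $\eps$. Using it forces far more noise than privacy requires \cite{ZCH20}.

\ul{Our first contribution} is to show that \ul{none of these losses is necessary}. Theorem~\ref{thm:smooth} bounds the population gradient by the empirical rate of \cite{ABG23} plus $O(\log n/\sqrt n)$. This determines the minimax rate up to logarithms for $d\le\eps^2\sqrt n$, and for $d\le\eps n^{1/4}$ when $\delta=0$. Without privacy, it shows that $\tO(\alpha^{-2}+\sqrt d\,\alpha^{-3/2})$ samples suffice for gradient norm $\alpha$.

\ul{Our second contribution} concerns \ul{nonsmooth losses}. For weakly convex losses we improve the rate $n^{-1/4}+(\sqrt d/\eps n)^{1/3}$ of \cite{BGM21} to $n^{-1/2}+(\sqrt d/\eps n)^{1/2}$ (Theorem~\ref{thm:weak}). For general Lipschitz losses we remove a factor of $d$ from the statistical term of \cite{KLT24} (Corollary~\ref{cor:gold}).

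\ul{Our third contribution} is a \ul{black box method} that supplies accurate private population gradients to an arbitrary first-order algorithm (Theorem~\ref{thm:box}).

\paragraph{Reweighted Perturbation.}
After a private interaction, a record in the sample is distributed almost like a fresh record: the likelihood ratio is $1\pm O(\eps)$ with high probability. Weighting each record by this ratio would remove the bias of every query at once. We do not compute these weights. Since they are close to $1$, online gradient descent competes with them after few corrections. The corrections come from a second block of data, which can be accessed with twice as much noise and so is less overfitted. That block is corrected by a third, and so on. After $O(\log n)$ blocks, the overfitting is negligible.

The ingredients have precedents. Learning from noisy corrections is the idea of private multiplicative weights \cite{HR10}, and guarding one sample with another is the idea of the reusable holdout \cite{DFH15b}. Bounded reweightings that match a family of tests appear in dense model theorems \cite{RTTV08}. The posterior view of generalization is from \cite{JLN20}. To our knowledge, the cascade of reweighted samples and its analysis are new.

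\paragraph{Notation.}
Norms are Euclidean, logarithms are natural, and $\Pi_{\mathcal C}$ is projection onto $\mathcal C$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\tO$ hides logarithms. A \textit{query} is a measurable map $g:\XX\to\R^d$ with $\|g(x)\|\le1$ for all $x$. Its population value is $\DD g:=\E_{x\sim\DD}g(x)$.

An algorithm is \textit{$\rho$-zCDP} if, for all $p>1$, the R\'enyi divergence of order $p$ between its output laws on neighboring data sets is at most $p\rho$. It is $\rho$-zCDP \textit{in a block} $I\subseteq[n]$ if this holds whenever the changed record has its index in $I$. We use the following facts from \cite{BS16}:
\begin{itemize}
\item Adding $N(0,\sigma^2\mathbf I)$ to a function of $L_2$ sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
\item An $(\eps,0)$-DP algorithm is $\eps^2/2$-zCDP.
\item The parameters $\rho$ add under adaptive composition.
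\item A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{itemize}
Throughout the paper,
\[
n\ge4,\qquad 0<\rho\le\frac1{50\log n},\qquad \gamma:=\frac{\sqrt d}{n\sqrt\rho}.
\]

\paragraph{Roadmap.}
Section~\ref{sec:mech} describes the mechanism and bounds its bias. Section~\ref{sec:opt} turns it into optimization algorithms. Section~\ref{sec:dp} derives the rates under pure and approximate privacy, and Section~\ref{sec:app} treats tilted and adversarial losses. Appendix~\ref{app:table} summarizes the results. All proofs are in the remaining appendices.

\section{Population Accuracy Bounds for Reweighted Perturbation}\label{sec:mech}
\subsection{Reweighted perturbation algorithm}
An \textit{analyst} asks $K$ queries $g_1,\dots,g_K$. Each is chosen using the earlier answers and randomness independent of $X$. The analyst may know $\DD$.

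Let $J$ be the smallest nonnegative integer with $4^J\ge n\rho$, and let $m:=\lfloor n/(2J+2)\rfloor$. Then $J\le\log_4n$ and $m\gtrsim n/\log n$. Partition $[n]$ into fixed blocks $I_0,\dots,I_J$ of sizes $n_0=n-Jm\ge n/2$ and $n_1=\dots=n_J=m$.

\begin{algorithm}[ht]
\caption{Reweighted Perturbation}\label{alg:rp}
\begin{algorithmic}[1]
\Require Data $X$, number of rounds $K$, noise levels $\sigma_j$, step sizes $\eta_j$.
\State Set $\omega^j_1\equiv1$ for $j<J$, and $\omega^J_t\equiv1$ for all $t$.
\For{$t=1,\dots,K$}
\State Receive the query $g_t$.
\State For $j=0,\dots,J$, draw $z^j_t\sim N(0,\sigma_j^2\mathbf I_d)$ and set $a^j_t=\frac1{n_j}\sum_{i\in I_j}\omega^j_t(x_i)g_t(x_i)+z^j_t$.
\State For $j<J$, set $\omega^j_{t+1}(x)=\Pi_{[0,2]}\big(\omega^j_t(x)-\eta_j\ip{a^j_t-a^{j+1}_t}{g_t(x)}\big)$.
\State Answer $a^0_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The weights are defined on all of $\XX$, but only one number per record is stored. A round takes $n$ evaluations of the query and $O(nd)$ further operations.

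\subsection{Choice of Noise}
We set
\begin{equation}\label{eq:par}
\rho_j=4^{-j}\rho,\qquad \sigma_j^2=\frac{8K}{n_j^2\rho_j},\qquad \eta_j=\min\Big\{1,\frac{m\rho_j}K\Big\}.
\end{equation}
In particular $d\sigma_0^2\le32K\gamma^2$. Up to a constant, the answers thus carry the same noise as those of the ordinary Gaussian mechanism. The \textit{full transcript} $\TT$ consists of the analyst's randomness and all the vectors $a^j_t$.

\begin{proposition}\label{prop:priv}
For every $j$, the full transcript is $\rho_j$-zCDP in $I_j$. Hence Algorithm~\ref{alg:rp} is $\rho$-zCDP.
\end{proposition}

\subsection{Bias bounds}
Define the \textit{bias} $b^j_t$ by
\[
a^j_t=\DD g_t+b^j_t+z^j_t.
\]
It contains all of the sampling error and all of the overfitting. The following theorem is the basis of the paper.

\begin{theorem}\label{thm:bias}
For every distribution $\DD$, every analyst and every $j$,
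\[
\frac1K\sum_{t=1}^K\E\|b^j_t\|^2\lesssim\frac{\log^2n}n+\frac\rho K.
\]
The bound remains valid if the analyst receives further information about $X$ between rounds, provided that the full transcript, including this information, is $3\rho_j$-zCDP in $I_j$ for every $j$.
\end{theorem}

\begin{remark}
We always take $K\ge n$, so the bound is $O(\log^2n/n)$, with no dependence on $d$ or $K$. Up to logarithms, this is the mean squared error of a single non-adaptive query. For unweighted empirical means, privacy only bounds the squared bias by about $1/n+\rho$.
\end{remark}

\section{Efficient Algorithms for Nonconvex Population Loss}\label{sec:opt}
In this section $w_0$ is a given starting point, and $\Delta>0$ is an upper bound on $F(w_0)-\inf F$.

\subsection{Smooth, Lipschitz functions}
We run a normalized version of SPIDER \cite{FLLZ18}, obtaining gradients and gradient differences from Algorithm~\ref{alg:rp}.

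\begin{algorithm}[ht]
\caption{SPIDER with Reweighted Perturbation}\label{alg:spider}
\begin{algorithmic}[1]
\State Set $R=\lceil(\beta\Delta/(L^2\gamma))^{2/3}\rceil$, $s=L/(\beta n)$ and $u_0=w_0$. Start Algorithm~\ref{alg:rp} with $K=2nR$.
\For{each of $R$ phases}
\State Ask the query $x\mapsto\nabla f(u_0,x)/L$ a total of $n$ times. Let $G_0$ be $L$ times the average answer.
\For{$t=0,\dots,n-1$}
\State Set $u_{t+1}=u_t-sG_t/\|G_t\|$.
\State Ask $x\mapsto\frac nL\big(\nabla f(u_{t+1},x)-\nabla f(u_t,x)\big)$, receive $a$, and set $G_{t+1}=G_t+\frac Lna$.
\EndFor
\State Begin the next phase at $u_n$.
\EndFor
\State \Return $\hw$, chosen uniformly from the $nR$ points from which a step was taken.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smooth}
Let $f(\cdot,x)$ be $L$-Lipschitz and $\beta$-smooth on $\R^d$ for all $x$. Algorithm~\ref{alg:spider} is $\rho$-zCDP, uses $O(n^2R)$ gradient evaluations, and satisfies
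\[
\E\|\nabla F(\hw)\|\lesssim\frac{L\log n}{\sqrt n}+L\gamma+(L\beta\Delta)^{1/3}\gamma^{2/3}.
\]
\end{theorem}

The last two terms are the bound that \cite{ABG23} proves for the \textit{empirical} gradient, with the same dependence on every parameter. The first term does not involve $d$, $\beta$ or $\Delta$.

\subsection{Weakly convex, Lipschitz functions}
A function $h$ is \textit{$\beta$-weakly convex} if $h+\frac\beta2\|\cdot\|^2$ is convex. Let $\WW\ni w_0$ be a closed convex constraint set, and take the infimum defining $\Delta$ over $\WW$. The usual measure of stationarity \cite{DD19} is the norm of the gradient of the Moreau envelope:
\[
\Gamma(w):=2\beta\|w-\bar w\|,\qquad \bar w:=\arg\min_{u\in\WW}\big\{F(u)+\beta\|u-w\|^2\big\}.
\]
Let $f'(w,x)$ be a measurable choice of subgradient. For $t=0,\dots,K-1$, ask Algorithm~\ref{alg:rp} the query $x\mapsto f'(w_t,x)/L$, receive $a$, and set $w_{t+1}=\Pi_\WW(w_t-sLa)$. Return $\hw$ chosen uniformly from $w_0,\dots,w_{K-1}$.

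\begin{theorem}\label{thm:weak}
Let $f(\cdot,x)$ be $L$-Lipschitz and $\beta$-weakly convex on $\R^d$ for all $x$. Take $K=\max\{n,\lceil\gamma^{-2}\rceil\}$ and $s=\sqrt{\Delta/\beta}/(LK\gamma)$. The method is $\rho$-zCDP, uses $nK$ subgradient evaluations, and satisfies
\[
\E\,\Gamma(\hw)\lesssim\frac{L\log n}{\sqrt n}+\big(L\sqrt{\beta\Delta}\,\gamma\big)^{1/2}.
\]
\end{theorem}

Both exponents improve on those of \cite{BGM21}.

\subsection{Black box implementation}
The two methods above only need the bias to be small on average. A general method may need every answer to be accurate. We achieve this by testing whether neighboring blocks agree on a query, and training the weights when they do not.

Suppose that the method asks $k$ queries, and let $\lambda:=\log(nk)$. Start Algorithm~\ref{alg:rp} with $K=n$. For the current query $g$ and the current weights, write
\[
e^j:=\frac1{n_j}\sum_{i\in I_j}\omega^j(x_i)g(x_i).
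\]
For each $j<J$, monitor $\|e^j-e^{j+1}\|$ with the AboveThreshold mechanism \cite[Section 3.6]{DR14}, restarting it after each alarm. Use sensitivity $4/m$, privacy parameter $\eps_0=1/(10\sqrt n)$ and threshold $\theta=C\lambda^2/\sqrt n$, where $C$ is a large constant. Each query is processed as follows.
\begin{enumerate}
\item Run the tests $j=0,\dots,J-1$ until one raises an alarm.
\item If test $j$ raises an alarm, submit $g$ to Algorithm~\ref{alg:rp} for $T_j=\lceil1/(32\eta_j)\rceil$ consecutive rounds and return to step 1. Abort as soon as all $K$ rounds have been used.
\item If no test raises an alarm, answer $e^0+N\big(0,\frac{8k}{n_0^2\rho}\mathbf I_d\big)$.
\end{enumerate}

\begin{theorem}\label{thm:box}
This procedure is $3\rho$-zCDP and runs in polynomial time. For every $\DD$ and every analyst, with probability at least $9/10$, it answers all $k$ queries, and the answer to each query $g$ is within
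\[
O\Big(\frac{\lambda^3}{\sqrt n}+\gamma\sqrt{k\lambda}\Big)
\]
of $\DD g$.
\end{theorem}

\begin{remark}
For $d=1$, Theorem~\ref{thm:box} answers $k$ adaptive statistical queries to accuracy $\alpha$ with $\tO(\alpha^{-2}+\sqrt k/\alpha)$ samples. The bound of \cite{BNS16} is $\tO(\sqrt k/\alpha^2)$, and growth like $\sqrt k$ is unavoidable for large data universes \cite{SU15}. The lower bound of \cite{LT25} concerns answers that are also close to the empirical means. It does not apply to reweighted answers.
\end{remark}

\section{From Concentrated Privacy to Pure and Approximate Privacy}\label{sec:dp}

\begin{corollary}\label{cor:dp}
Let $\eps\in(0,1]$. Under the assumptions of Theorem~\ref{thm:smooth}, there is a polynomial-time $(\eps,\delta)$-DP algorithm with the following guarantee.\\
a) If $\delta=0$, then
\[
\E\|\nabla F(\hw)\|\lesssim\frac{L\log n}{\sqrt n}+\tO\Big(\frac{Ld}{\eps n}+(L\beta\Delta)^{1/3}\Big(\frac d{\eps n}\Big)^{2/3}\Big).
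\]
b) If $0<\delta\le1/n$, then
\[
\E\|\nabla F(\hw)\|\lesssim\frac{L\log n}{\sqrt n}+\frac{L\sqrt{d\log(1/\delta)}}{\eps n}+(L\beta\Delta)^{1/3}\Big(\frac{\sqrt{d\log(1/\delta)}}{\eps n}\Big)^{2/3}.
\]
In case b), Theorems~\ref{thm:weak} and~\ref{thm:box} also hold under $(\eps,\delta)$-DP, with $\gamma=\sqrt{50d\log(1/\delta)}/(\eps n)$.
\end{corollary}

In the rest of this section, $L$, $\beta$ and $\Delta$ are constants, and a positive $\delta$ is inverse polynomial in $n$.

\begin{remark}[Optimality]
Every algorithm, private or not, has error $\Omega(1/\sqrt n)$, already for convex losses in one dimension \cite{ABG23}. So the minimax rate is $\widetilde\Theta(1/\sqrt n)$ for $d\le\eps^2\sqrt n$ when $\delta>0$, and for $d\le\eps n^{1/4}$ when $\delta=0$. In these ranges, nonconvexity and privacy together cost only logarithmic factors. We do not prove that the exponent $2/3$ is optimal in larger dimensions.
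\end{remark}

Lowy, Ullman and Wright \cite{LUW24} use a warm start from the exponential mechanism to improve the rates when $d<\eps n$. Their algorithm takes exponential time, and its empirical rate is better than $(\sqrt d/\eps n)^{2/3}$ in that range. Their population bound reaches $1/\sqrt n$ when $d$ and $\eps$ are constant. Corollary~\ref{cor:dp} reaches it in polynomial time and in dimension polynomial in $n$.

\begin{remark}[Non-private sample complexity]
Taking $\eps=1$ shows that $\tO(\alpha^{-2}+\sqrt d\,\alpha^{-3/2})$ samples suffice for $\E\|\nabla F(\hw)\|\le\alpha$. Up to logarithms, this is optimal for $d\le1/\alpha$, and it is below both $d/\alpha^2$ and $\alpha^{-3}$ whenever $1\ll d\ll\alpha^{-3}$. The lower bound of \cite{ACD23} counts gradient calls, so it does not limit methods that reuse samples.
\end{remark}

For losses that are only Lipschitz, let $\partial_rF(w)$ be the Goldstein subdifferential. This is the convex hull of the Clarke subgradients of $F$ at points within distance $r$ of $w$.

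\begin{corollary}\label{cor:gold}
Let $f(\cdot,x)$ be $L$-Lipschitz for all $x$, and let $r,\alpha,\eps\in(0,1]$ and $0<\delta\le1/n$. There is an $(\eps,\delta)$-DP algorithm that achieves $\E\,\mathrm{dist}(0,\partial_rF(\hw))\le\alpha$ with
\[
n=\tO\Big(\frac1{\alpha^2}+\frac{d^{3/4}}{\eps\,r^{1/2}\alpha^{3/2}}\Big).
\]
\end{corollary}

The multi-pass bound of \cite{KLT24} has the same second term. Its first term is $d/\alpha^2$.

\section{Applications to Private Tilted Risk and Private Adversarial Training}\label{sec:app}
The two objectives below were studied in \cite{LR21} under convexity assumptions. We give population guarantees without those assumptions.

\subsection{Differentially Private Tilted Risk Minimization}
For $\tau>0$, the population form of the tilted objective of \cite{LBSS21} is $F_\tau(w):=\frac1\tau\log\E_{x\sim\DD}e^{\tau f(w,x)}$.

\begin{corollary}\label{cor:tilt}
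Let $f(\cdot,x)$ be $L$-Lipschitz and $\beta$-smooth with values in $[0,A]$, and let $C_\tau=e^{\tau A}$. There is a $\rho$-zCDP algorithm with
\[
\E\|\nabla F_\tau(\hw)\|\lesssim C_\tau\Big(\frac{L\log n}{\sqrt n}+L\gamma+\big(LA(\beta+\tau L^2)\big)^{1/3}\gamma^{2/3}\Big).
\]
\end{corollary}

\subsection{Differentially Private Adversarially Robust Learning}
Let $f(w,x)=\max_{v\in S}\ell(w,x+v)$, where $S$ is a set of allowed perturbations. Then $F$ is the adversarial population loss. We assume access to a maximizer $v$, but not concavity in $v$.

\begin{corollary}\label{cor:adv}
If $\ell(\cdot,x+v)$ is $L$-Lipschitz and $\beta$-smooth for all $x$ and $v$, then the guarantee of Theorem~\ref{thm:weak} holds for the adversarial population loss. The bound does not otherwise depend on $S$.
\end{corollary}

\appendix
\section{Summary Table of Main Results}\label{app:table}
All entries are population guarantees. Logarithms and the constants $L,\beta,\Delta$ are omitted. The exponential-time bounds of \cite{LUW24} are discussed in Section~\ref{sec:dp}.
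\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{||l|c|c||}
\hline
Function class and measure & Earlier bound & This paper\\
\hline\hline
Smooth, gradient norm & $\frac1{n^{1/3}}+\big(\frac{\sqrt d}{\eps n}\big)^{1/2}$ \cite{ABG23} & $\frac1{\sqrt n}+\big(\frac{\sqrt d}{\eps n}\big)^{2/3}$\\
\hline
Weakly convex, $\Gamma$ & $\frac1{n^{1/4}}+\big(\frac{\sqrt d}{\eps n}\big)^{1/3}$ \cite{BGM21} & $\frac1{\sqrt n}+\big(\frac{\sqrt d}{\eps n}\big)^{1/2}$\\
\hline
Lipschitz, sample size & $\frac d{\alpha^2}+\frac{d^{3/4}}{\eps r^{1/2}\alpha^{3/2}}$ \cite{KLT24} & $\frac1{\alpha^2}+\frac{d^{3/4}}{\eps r^{1/2}\alpha^{3/2}}$\\
\hline
Smooth, non-private sample size & $\min\big\{\frac1{\alpha^3},\frac d{\alpha^2}\big\}$ \cite{FLLZ18,FSS18} & $\frac1{\alpha^2}+\frac{\sqrt d}{\alpha^{3/2}}$\\
\hline
\end{tabular}
\end{center}

\section{Proofs of Results in Section~\ref{sec:mech}}
\subsection{Proof of Proposition~\ref{prop:priv}}
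The functions $g_t$ and $\omega^0_t,\dots,\omega^J_t$ are determined by the transcript before round $t$. Fix that transcript and change one record in $I_j$. The conditional mean of $a^j_t$ moves by at most $4/n_j$, and the conditional laws of the other vectors of round $t$ do not change. So each round is $8/(n_j^2\sigma_j^2)=\rho_j/K$-zCDP in $I_j$. Composition over $K$ rounds gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}
Let $P_X$ be the law of $\TT$ on the data set $X$. Let $X^{(i)}$ be $X$ with $x_i$ replaced by an independent draw from $\DD$. The last block is handled by a standard information bound, in the style of \cite{RZ16,BS16}.

\begin{lemma}\label{lem:base}
Suppose that $\TT$ is $3\rho_J$-zCDP in $I_J$, and let $g_1,\dots,g_k$ be queries determined by $\TT$. Then
\[
\E\max_{l\le k}\Big\|\frac1{n_J}\sum_{i\in I_J}g_l(x_i)-\DD g_l\Big\|^2\lesssim\frac{\log(2k)}m.
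\]
\end{lemma}
\begin{proof}
The records are independent and $\rho_J\le1/n$. Hence the mutual information satisfies
\[
I(\TT;X_{I_J})\le\sum_{i\in I_J}I(\TT;x_i\mid X_{-i})\le\sum_{i\in I_J}\E\,\mathrm{KL}(P_X\,\|\,P_{X^{(i)}})\le3n_J\rho_J\le3.
\]
For a fixed query $g$, let $Y(g)=\|\frac1{n_J}\sum_{i\in I_J}g(x_i)-\DD g\|$. We have $\E Y(g)\le n_J^{-1/2}$, and one record changes $Y(g)$ by at most $2/n_J$. By McDiarmid's inequality, $\E\exp(cn_JY(g)^2)\le2$ for an absolute constant $c>0$. So under the product of the laws of $\TT$ and $X_{I_J}$, the expectation of $\exp(cn_J\max_lY(g_l)^2)$ is at most $2k$. The Donsker--Varadhan inequality now gives $cn_J\,\E\max_lY(g_l)^2\le3+\log(2k)$ under their joint law.
\end{proof}

The next lemma shows that good weights exist.

\begin{lemma}\label{lem:weight}
Suppose that $\TT$ is $3\rho_j$-zCDP in $I_j$, and let $i\in I_j$. There is a random variable $u_i\in[0,2]$ with $\E(u_i-1)^2\le9\rho_j$ such that
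\[
\E[u_iH(x_i)]\le\E[\DD H]+2e^{-1/(50\rho_j)}\sqrt{\E H(x_i)^2}
\]
for every function $H:\XX\to\R$ that is determined by $\TT$ and has $\E H(x_i)^2<\infty$.
\end{lemma}
\begin{proof}
Let $\Lambda=\frac{dP_{X^{(i)}}}{dP_X}(\TT)$ and $u_i=\min\{\Lambda,2\}$. By zCDP, $\E\Lambda=1$ and $\E\Lambda^p\le e^{3p(p-1)\rho_j}$ for $p>1$. Thus
\[
\E(u_i-1)^2\le\E(\Lambda-1)^2\le e^{6\rho_j}-1\le9\rho_j.
\]
Multiplying by $\Lambda$ changes the conditional law of $\TT$ to $P_{X^{(i)}}$. Under the new law $x_i$ is independent of $\TT$, and $\TT$ has the same marginal law as before. Therefore $\E[\Lambda H(x_i)]=\E[\DD H]$.

It remains to bound the effect of truncation. Take $p=\log2/(6\rho_j)$, which is at least $2$. Then
\[
\E(\Lambda-u_i)^2\le4\,\E(\Lambda/2)^p\le4\exp\big(3p^2\rho_j-p\log2\big)=4\exp\Big(-\frac{(\log2)^2}{12\rho_j}\Big)\le4e^{-1/(25\rho_j)}.
\]
The Cauchy--Schwarz inequality completes the proof.
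\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $B_j=\sum_t\E\|b^j_t\|^2$. Lemma~\ref{lem:base} with $k=1$ gives $B_J\lesssim K/m$. We will show that
\begin{equation}\label{eq:rec}
B_j\le B_{j+1}+9\rho_j+O(K/m)\qquad\text{for }j<J.
\end{equation}
Summing over the levels then gives $B_j\lesssim\rho+(J+1)K/m\lesssim\rho+K\log^2n/n$, as required.

Fix $j<J$ and put
\[
v_t=a^j_t-a^{j+1}_t,\qquad h_t(x)=\ip{v_t}{g_t(x)},\qquad H=\sum_{t=1}^Kh_t,\qquad s_j^2=\sigma_j^2+\sigma_{j+1}^2.
\]
The function $H$ is determined by $\TT$. By \eqref{eq:par},
\begin{equation}\label{eq:aux}
s_j^2\le\frac{40K}{m^2\rho_j},\qquad \eta_js_j^2\le\frac{40}m,\qquad \frac{\rho_j}{\eta_j}\le\rho_j+\frac Km.
\end{equation}
We have $v_t=(b^j_t-b^{j+1}_t)+(z^j_t-z^{j+1}_t)$, and the first term has norm at most $4$. The second term is $N(0,s_j^2\mathbf I_d)$. It is independent of $X$, of the earlier rounds, of $g_t$, and of the biases in round $t$. For every record $x_i$, this implies
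\begin{equation}\label{eq:mom}
\E h_t(x_i)^2\le\E\|b^j_t-b^{j+1}_t\|^2+s_j^2,\qquad
\sqrt{\E H(x_i)^2}\le4K+s_j\sqrt K\le K\Big(4+\frac7{m\sqrt{\rho_j}}\Big).
\end{equation}
The dimension does not appear, because the noise enters only through inner products with vectors of norm at most $1$.

\textit{Step 1: regret at a single record.} This is the usual bound for online gradient descent \cite{Zin03}. For $u\in[0,2]$, projection gives
\[
(\omega^j_{t+1}(x)-u)^2\le(\omega^j_t(x)-u)^2-2\eta_jh_t(x)(\omega^j_t(x)-u)+\eta_j^2h_t(x)^2.
\]
Summing over $t$,
\[
\sum_t\omega^j_t(x)h_t(x)\le uH(x)+\frac{(u-1)^2}{2\eta_j}+\frac{\eta_j}2\sum_th_t(x)^2.
\]
This holds on every sample path for all $u$ at once. So for $i\in I_j$ we may take $x=x_i$ and $u=u_i$ from Lemma~\ref{lem:weight}.

\textit{Step 2: averaging over the block.} We have $e^{-1/(50\rho_j)}\le1/n$ and $e^{-1/(50\rho_j)}/\sqrt{\rho_j}\lesssim1$. Lemma~\ref{lem:weight} and \eqref{eq:mom} therefore give $\E[u_iH(x_i)]\le\E[\DD H]+O(K/m)$. By the definition of the bias,
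\[
\frac1{n_j}\sum_{i\in I_j}\sum_t\omega^j_t(x_i)h_t(x_i)-\DD H=\sum_t\ip{v_t}{b^j_t}.
\]
Average the inequality of Step 1 over $i\in I_j$ and take expectations. With \eqref{eq:aux} and \eqref{eq:mom}, we obtain
\begin{equation}\label{eq:main}
\sum_t\E\ip{v_t}{b^j_t}\le\frac{\eta_j}2\sum_t\E\|b^j_t-b^{j+1}_t\|^2+\frac92\rho_j+O(K/m).
\end{equation}

\textit{Step 3: comparing the two levels.} The noise in $v_t$ is independent of $b^j_t$, so
\[
\E\ip{v_t}{b^j_t}=\E\ip{b^j_t-b^{j+1}_t}{b^j_t}=\frac12\E\Big[\|b^j_t\|^2-\|b^{j+1}_t\|^2+\|b^j_t-b^{j+1}_t\|^2\Big].
\]
Substituting this into \eqref{eq:main} and using $\eta_j\le1$ proves \eqref{eq:rec}.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:opt}}
In the first two proofs, $b_t$ and $z_t$ denote the bias and noise of level $0$. Privacy follows from Proposition~\ref{prop:priv}. Since $K\ge n$, Theorem~\ref{thm:bias} gives
\begin{equation}\label{eq:avg}
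\frac1K\sum_t\E\|b_t\|^2\lesssim\frac{\log^2n}n.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:smooth}}
Every query has norm at most $1$, because $f$ is $L$-Lipschitz and $\beta s=L/n$. Also $G_t\ne0$ almost surely. Within a phase, the population values of the queries telescope. The error $E_t:=G_t-\nabla F(u_t)$ is therefore $L/n$ times the sum of $b+z$ over the first $n+t$ rounds of the phase. Hence
\[
\E\|E_t\|\le\frac Ln\sum_{t'\text{ in the phase}}\E\|b_{t'}\|+\frac Ln\sqrt{2nd\sigma_0^2}.
\]
We have $d\sigma_0^2\le64nR\gamma^2$. By \eqref{eq:avg} and Jensen's inequality, the average of $\E\|E_t\|$ over all $nR$ steps is $O(L\log n/\sqrt n+L\gamma\sqrt R)$.

Next, $\ip{\nabla F(u_t)}{G_t/\|G_t\|}\ge\|G_t\|-\|E_t\|\ge\|\nabla F(u_t)\|-2\|E_t\|$. By smoothness,
\[
F(u_{t+1})\le F(u_t)-s\|\nabla F(u_t)\|+2s\|E_t\|+\frac{\beta s^2}2.
\]
Sum over all steps, take expectations, and divide by $snR=LR/\beta$:
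\[
\E\|\nabla F(\hw)\|\lesssim\frac{\beta\Delta}{LR}+\frac Ln+\frac{L\log n}{\sqrt n}+L\gamma\sqrt R.
\]
Substituting $R$ gives the bound. Each of the $2nR$ rounds uses $O(n)$ gradient evaluations. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}
We follow \cite{DD19} and keep track of the bias. Index the rounds from $0$. The answer in round $t$ satisfies $La_t=\zeta_t+Lb_t+Lz_t$, where $\zeta_t=\E_{x\sim\DD}f'(w_t,x)$. Let $\Phi(w)=F(\bar w)+\beta\|\bar w-w\|^2$. Since projection is nonexpansive,
\[
\Phi(w_{t+1})\le F(\bar w_t)+\beta\|\bar w_t-w_{t+1}\|^2\le\Phi(w_t)+2\beta s\ip{\bar w_t-w_t}{La_t}+\beta s^2L^2\|a_t\|^2.
\]
Weak convexity and the inequality $\Phi(w_t)\le F(w_t)$ give
\[
\ip{\bar w_t-w_t}{\zeta_t}\le F(\bar w_t)-F(w_t)+\frac\beta2\|\bar w_t-w_t\|^2\le-\frac\beta2\|\bar w_t-w_t\|^2.
\]
So $\zeta_t$ contributes at most $-s\Gamma(w_t)^2/4$ to the inner product term. The bias contributes at most
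\[
sL\Gamma(w_t)\|b_t\|\le s\Gamma(w_t)^2/8+2sL^2\|b_t\|^2,
\]
and the noise contributes zero in expectation. Also $\E\|a_t\|^2\le4+d\sigma_0^2\le36K\gamma^2$. Summing over $t$ and using $\Phi(w_0)-\inf\Phi\le\Delta$,
\[
\E\,\Gamma(\hw)^2\le\frac{8\Delta}{sK}+288\beta sL^2K\gamma^2+\frac{16L^2}K\sum_t\E\|b_t\|^2.
\]
The choice of $s$, the bound \eqref{eq:avg} and Jensen's inequality finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:box}}
Add the test outcomes and the released answers to $\TT$. Fill any unused rounds of Algorithm~\ref{alg:rp} with the zero query. Since $K=n$, we have $\eta_j=m\rho_j/n$. There are at most $n$ training rounds and $J(k+n)$ tests, so the running time is polynomial.

\textit{Privacy.} One run of AboveThreshold is $(\eps_0,0)$-DP, and hence $\frac1{200n}$-zCDP. For $j<J$ we have $n\rho_j>1$, so test $j$ uses at most $n/T_j+1\le33n\rho_j$ runs. These cost at most $\rho_j/6$ in total. The runs are interleaved with other mechanisms, but zCDP parameters still add under such concurrent composition \cite{Lyu22}.

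Block $I_j$ is read only by tests $j$ and $j-1$, which together cost at most $\rho_j/6+4\rho_j/6<\rho_j$. The training rounds cost $\rho_j$. The released answers cost $\rho_0$ and read only $I_0$. So $\TT$ is $3\rho_j$-zCDP in $I_j$ for every $j$, and Theorem~\ref{thm:bias} and Lemma~\ref{lem:base} apply.

\textit{Good events.} For large enough $C$, each of the following has probability at least $0.99$.
\begin{enumerate}
\item[(i)] Every alarm has $\|e^j-e^{j+1}\|\ge\theta/2$, and every test without an alarm has $\|e^j-e^{j+1}\|\le3\theta/2$. Indeed, the tests use at most $2J(k+n)$ Laplace variables, each of scale $O(1/(m\eps_0))=O(\lambda/\sqrt n)$.
\item[(ii)] For all $l<J$, all $i\in I_l$ and all intervals $U$ of training rounds,
\[
\Big|\sum_{t\in U}\ip{z^l_t-z^{l+1}_t}{g_t(x_i)}\Big|\lesssim s_l\sqrt{|U|\lambda}.
\]
The summands are conditionally centered Gaussians of variance at most $s_l^2$, and we take a union bound over at most $n^3$ choices.
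\item[(iii)] $\sum_{t\le n}\sum_{l\le J}\|b^l_t\|^2<n\theta^2/64$. The left side has expectation $O(\lambda^3)$ by Theorem~\ref{thm:bias}, and the right side is $C^2\lambda^4/64$.
\item[(iv)] Each of the $k$ queries has $\|e^J-\DD g\|\lesssim\sqrt{\lambda/m}$, by Lemma~\ref{lem:base}.
\item[(v)] Each noise vector added in step 3 has norm $O(\gamma\sqrt{k\lambda})$.
\end{enumerate}
Assume that all five hold. When an answer is released, (i) gives $\|e^0-e^J\|\le3J\theta/2$. With (iv) and (v), this is the claimed accuracy. It remains to show that the procedure does not abort.

\textit{The bias stays large during training.} Consider the rounds $t=1,\dots,T$, with $T\le T_j$, that follow one alarm of test $j$. The query $g$ is fixed during these rounds. Let $M_t=\max_{l\ge j}\|b^l_t\|$. By (i), $M_1\ge\theta/4$.

We use a fact about projected sums. If $y_1\in[0,2]$ and $y_{t+1}=\Pi_{[0,2]}(y_t+c_t)$, then
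\[
|y_t-y_1|\le\max_{p\le t}\Big|\sum_{q=p}^{t-1}c_q\Big|.
\]
To see this when $y_t>y_1$, take the last $p<t$ with $y_p\le y_1$. After time $p$ the projection never raises the value, so $y_t-y_1\le y_t-y_p\le\sum_{q=p}^{t-1}c_q$. The other case is symmetric.

Apply this fact to the weight of a record in $I_l$, where $j\le l<J$. Since $\eta_l\le\eta_j$, we have $\eta_l(T-1)\le1/32$. The biases therefore contribute at most $\frac1{16}\max_{q<t}M_q$ to any of the partial sums. By (ii) and \eqref{eq:aux}, the noise contributes $O(\sqrt{\eta_ls_l^2\lambda})=O(\sqrt{\lambda/m})$, which is at most $\theta/16\le M_1/4$. The bias $b^l_t$ moves by no more than the largest change of a weight, and $b^J_t$ does not move. Hence, for $2\le t\le T$,
\[
|M_t-M_1|\le\frac1{16}\max_{q<t}M_q+\frac{M_1}4.
\]
By induction, $M_1/2\le M_t\le3M_1/2$ for all $t\le T$.

Thus every round triggered by an alarm has $\sum_l\|b^l_t\|^2\ge\theta^2/64$. By (iii) there are fewer than $n$ such rounds, so the procedure does not abort. \qed

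\section{Proofs of Results in Sections~\ref{sec:dp} and~\ref{sec:app}}
\subsection{Proof of Corollary~\ref{cor:dp}}
For b), take $\rho=\eps^2/(50\log(1/\delta))$. Then $\rho\le1/(50\log n)$ and $3\rho+2\sqrt{3\rho\log(1/\delta)}\le\eps$. So all three algorithms are $(\eps,\delta)$-DP.

For a), we use the known device of rounding and mixing with a uniform point; see \cite{LWMW25}. Since $\gamma\ge1/n$, we have $R\le\bar R:=\lceil(n\beta\Delta/L^2)^{2/3}\rceil$ for every admissible $\rho$. All iterates therefore lie within distance $L\bar R/\beta$ of $w_0$. Cover this ball by a cubic grid $\mathcal N$ of spacing $L/(\beta n\sqrt d)$, with $|\mathcal N|\le(3n\bar R\sqrt d)^d$.

Run the algorithm of b) with $\delta=\eps/(n|\mathcal N|)$ and round its output to $\mathcal N$. With probability $1/n$, return a uniform point of $\mathcal N$ instead. Let $q,q'$ be the laws of the rounded output on neighboring data sets. For every $y\in\mathcal N$,
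\[
\Big(1-\frac1n\Big)q(y)+\frac1{n|\mathcal N|}\le e^\eps\Big(1-\frac1n\Big)q'(y)+\frac{1+\eps}{n|\mathcal N|}\le e^\eps\Big[\Big(1-\frac1n\Big)q'(y)+\frac1{n|\mathcal N|}\Big].
\]
So the algorithm is $(\eps,0)$-DP. Rounding and mixing each add at most $L/n$ to the expected gradient norm. Finally, $\log(1/\delta)\lesssim d\log(nd\bar R/\eps)$, and the statistical term in b) does not depend on $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:gold}}
Let $f_r(w,x)=\E_uf(w+ru,x)$, with $u$ uniform in the unit ball, and let $F_r$ be its population loss. By \cite{LZJ22}, $f_r(\cdot,x)$ is $L$-Lipschitz and $O(L\sqrt d/r)$-smooth, $|f_r-f|\le Lr$, and $\nabla F_r(w)\in\partial_rF(w)$. Apply Corollary~\ref{cor:dp} b) to $f_r$, with initial gap $\Delta+2Lr$. For constant $L$ and $\Delta$, this gives
\[
\E\,\mathrm{dist}(0,\partial_rF(\hw))=\tO\Big(\frac1{\sqrt n}+\frac{\sqrt d}{\eps n}+\frac{\sqrt d}{r^{1/3}(\eps n)^{2/3}}\Big).
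\]
Solving for $n$ proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor:tilt}}
The loss $h=e^{\tau f}/\tau$ is $C_\tau L$-Lipschitz and $C_\tau(\beta+\tau L^2)$-smooth. Its range has length at most $(C_\tau-1)/\tau\le C_\tau A$. Since $\E_xe^{\tau f(w,x)}\ge1$,
\[
\|\nabla F_\tau(w)\|=\frac{\|\nabla\E_xh(w,x)\|}{\E_xe^{\tau f(w,x)}}\le\|\nabla\E_xh(w,x)\|.
\]
Apply Theorem~\ref{thm:smooth} to $h$. \qed

\subsection{Proof of Corollary~\ref{cor:adv}}
A $\beta$-smooth function is $\beta$-weakly convex. Pointwise maxima preserve both $\beta$-weak convexity and the Lipschitz constant. The gradient of $\ell(\cdot,x+v)$ at a maximizing $v$ is a subgradient of $f(\cdot,x)$. So Theorem~\ref{thm:weak} applies. \qed

\end{document}
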